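# PRIORS OF FINITE WEIGHT AND PÓLYA URN SCHEMES

Claude

*Autonomous unpublished manuscript*

A prior has finite weight if, for each fixed Borel set, the Bayes estimate of its probability and its sample frequency differ by $O(1/n)$ in mean. On a complete separable metric space, every such prior is shown to concentrate on discrete distributions and, under its own marginal law, to predict asymptotically as a Ferguson prior does. After $n$ draws, the pattern of repeated and new colors up to any fixed multiple of $n$ is close in total variation to that of a Pólya urn. The parameter of the urn may drift with $n$, but it converges if the $O(1/n)$ bound holds for the total variation distance. The urn approximation can fail at every slower rate.

Let $\mu^*$ be a random probability measure on a complete separable metric space $X$, whose points we call colors, and let $X_1,X_2,\dots$ be a sample from $\mu^*$. All probabilities refer to the joint law of $\mu^*$ and the sample. Write $\mathcal F_n$ for the field generated by the first $n$ draws, $\pi_n$ for their empirical distribution and $m_n=E(\mu^*\mid\mathcal F_n)$ for the predictive distribution. The prior, that is, the law of $\mu^*$, has *finite weight* if

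$$E|m_n(B)-\pi_n(B)|=O(1/n)\quad\text{for each Borel set }B. \tag{1}$$

The constant may depend on $B$. To explain the name, suppose that for each $B$ some fixed number of extra observations always gives $\pi_n(B)$ a quadratic risk as small as that of $m_n(B)$. Then the difference of the risks, $E(m_n(B)-\pi_n(B))^2$, is $O(n^{-2})$, and (1) holds.

The priors of Ferguson [5] have finite weight, as the urn formula $m_n=(\mu+n\pi_n)/(\mu(X)+n)$ of Blackwell and MacQueen [3] shows. So do their mixtures with $E\mu(X)<\infty$. Berti, Crimaldi, Pratelli and Rigo [1] obtained the rate $1/n$ for priors with a suitably regular density with respect to a Ferguson prior. In the opposite direction, Ferguson priors and their relatives have been characterized through their predictions by Regazzini [10], Zabell [12], Hill, Lane and Sudderth [6], Lo [9], and Sariev and Savov [11]. Each of these characterizations assumes an exact form for the prediction rule. Here we assume only the order of magnitude (1), and recover discreteness and, asymptotically, the Dirichlet posterior and the urn.

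Let $S_n$ be the set of colors in the first $n$ draws, $K_n$ its size, and $N_n(x)$ the number of these draws with color $x$. Put

$$\nu_n(B)=n\,m_n(B\setminus S_n),\qquad \theta_n=\nu_n(X). \tag{2}$$

We compare the draws after the $n$th with two urn schemes. In the *running urn*, draw $k+1$ has conditional distribution

$$(\nu_k+k\pi_k)/(\theta_k+k). \tag{3}$$

This scheme treats old colors as Pólya's does, but consults the prior about new ones at each step.

The second scheme has a fixed parameter. Fix a finite Borel partition $(B_1,\dots,B_r)$ and an integer $\Lambda\ge2$. The *record* of a draw tells which earlier draws had the same color and which $B_i$ contains it. In the *Pólya urn with masses* $\alpha=(\alpha_1,\dots,\alpha_r)$, draw $k+1$ repeats the color $x$, or has a new color in $B_i$, with respective probabilities

$$\frac{N_k(x)}{k+\sum_j\alpha_j},\qquad \frac{\alpha_i}{k+\sum_j\alpha_j}. \tag{4}$$

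Records follow (4) exactly under a Ferguson prior whose parameter is nonatomic and gives mass $\alpha_i$ to $B_i$. For $\mathcal F_n$-measurable $\alpha$, let $\delta_n(\alpha)$ be the total variation distance between two laws for the records of draws $n+1,\dots,\Lambda n$: their law given $\mathcal F_n$, and their law under (4).

**THEOREM 1.** *Suppose that the prior has finite weight. Then*

(a) *with probability 1, $\mu^*$ is discrete and $K_n=o((\log n)^2)$;*

(b) *with probability 1, the total variation distance between the law of $(X_{n+1},X_{n+2},\dots)$ given $\mathcal F_n$ and its law under the running urn tends to 0, as does the distance between the posterior law of $(\mu^*\{x\}/\mu^*(S_n))_{x\in S_n}$ and the Dirichlet law with parameter $(N_n(x))_{x\in S_n}$;*

(c) *for every finite partition and every $\Lambda$, $\delta_n(\alpha)\to0$ in probability when $\alpha_i=\nu_n(B_i)$;*

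(d) *the same is true when $\alpha_i$ is the number of colors in $B_i$ first seen between draws $n/A_n$ and $n$, divided by $\log A_n$, provided that $A_n\to\infty$ slowly enough (depending on the prior and the partition).*

In (d) the approximating urn depends on the prior only through the choice of $A_n$.

**PROOF.** Put $b_n=n(m_n-\pi_n)$, write $b_n(x)$ for its mass at $x$, and define

$$\|b_n\|^2=\sum_{x\in S_n}b_n(x)^2,\qquad \chi_n^2=\sum_{x\in S_n}\frac{b_n(x)^2}{N_n(x)}.$$

As in [1], we use the martingale property of $b_n$. For $M\ge n$ and $x\in S_n$ we have $E(N_M(x)\mid\mathcal F_n)=N_n(x)+(M-n)m_n\{x\}$, so that $E(b_M(x)\mid\mathcal F_n)=b_n(x)$. Hence, for any $\mathcal F_n$-measurable weights $w(x)\ge0$,

$$\Big(\sum_{x\in S_n}w(x)b_n(x)^2\Big)^{1/2}\le E\Big[\Big(\sum_{x\in S_n}w(x)b_M(x)^2\Big)^{1/2}\Bigm|\mathcal F_n\Big]. \tag{5}$$

By exchangeability, $b_M$ is a function of $\pi_M$, and given $\pi_M$ the count $N_n(x)$ is hypergeometric. If $p=\pi_M\{x\}>0$, Vandermonde's identity gives

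$$E(N_n(x)\mid\pi_M)=np,\qquad E\Big(\frac1{1+N_n(x)}\Bigm|\pi_M\Big)\le\frac{M+1}{(n+1)(Mp+1)}\le\frac1{np}. \tag{6}$$

For $k\ge n$ let $Y_{n,k}^2=\sum_{x\in S_k}b_k(x)^2/\max(1,N_n(x))$. By (5), $Y_{n,k}$ is a submartingale in $k$. From its definition and (6),

$$\chi_k\le Y_{n,k},\qquad EY_{n,M}\le(2M/n)^{1/2}E\chi_M. \tag{7}$$

The theorem will be deduced from three facts, which we prove afterwards:

$$\sup_nE\|b_n\|<\infty; \tag{8}$$

$$\sum_n\chi_n^2/n<\infty\ \text{ with probability 1},\qquad E\chi_n\to0; \tag{9}$$

$$\max_{n\le k\le\Lambda n}\big|\nu_k(B)^{1/2}-\nu_n(B)^{1/2}\big|\to0\ \text{ in probability, for all }B,\Lambda. \tag{10}$$

*Part (a).* Since $\theta_n=-\sum_{x\in S_n}b_n(x)$,

$$E\mu^*(X\setminus S_n)=E\theta_n/n\le E\|b_n\|/\sqrt n. \tag{11}$$

So the expected unseen mass tends to 0, which, as in [3], makes $\mu^*$ discrete.

For $n\ge j$ let $Z_{j,n}^2=\sum_{x\in S_n\setminus S_j}b_n(x)^2$. Both $Z_{j,n}$ and $\|b_n\|$ are submartingales in $n$. If $j_1<n_1\le j_2<n_2\le\dots\le M$, then (5) and Minkowski's inequality give $\sum_i(EZ_{j_i,n_i})^2\le(E\|b_M\|)^2$. By (8), therefore, $\sup_nEZ_{j,n}\to0$ as $j\to\infty$. Doob's inequality and monotonicity in $j$ show that, with probability 1, $\sup_nZ_{j,n}\to0$ and $\sup_n\|b_n\|<\infty$. Now

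$$\theta_n\le\sqrt j\,\|b_n\|+\sqrt{K_n}\,Z_{j,n},$$

so $\theta_n=o(\sqrt{K_n})$ on the event $K_n\to\infty$. On that event Lévy's conditional Borel–Cantelli lemma gives $K_n\sim\sum_{k<n}\theta_k/k=o(\sqrt{K_n}\log n)$. This proves (a).

*Part (b).* For finite measures write $H^2(p,q)=\int(\sqrt{dp}-\sqrt{dq})^2$. If $P,Q$ are laws of sequences with one-step conditional distributions $p_k,q_k$, then for $0<\varepsilon<1$

$$\sup_A|P(A)-Q(A)|\le P\Big\{\sum_kH^2(p_k,q_k)>\varepsilon\Big\}+2\sqrt\varepsilon. \tag{12}$$

Bounds of this kind are found in [7], and this one has a short proof. Let $Q'$ use $q_k$ as long as the sum, including the current term, is at most $\varepsilon$, and use $p_k$ thereafter. By backward induction, the Hellinger affinity of $P$ and $Q'$ over any finite horizon is at least $1-\varepsilon/2$. Their distance is thus at most $\sqrt\varepsilon$. The distance from $Q'$ to $Q$ is at most the $Q'$-probability of a switch, and (12) follows.

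If $p$ is a probability, normalizing $q$ at most doubles $H(p,q)$. So for any finite measure $\lambda$ carried by $X\setminus S_k$,

$$H^2\Big(m_k,\frac{\lambda+k\pi_k}{\lambda(X)+k}\Big)\le4H^2(m_k,\lambda/k+\pi_k)\le\frac4k\big(\chi_k^2+H^2(\nu_k,\lambda)\big). \tag{13}$$

Take $\lambda=\nu_k$ and apply (12) conditionally on $\mathcal F_n$. By (9), the events $\{\sum_{k\ge n}4\chi_k^2/k>\varepsilon\}$ decrease to a null event. Their probabilities given $\mathcal F_n$ therefore tend to 0 almost surely [2], which is the first assertion of (b).

The running urn returns to $S_n$ infinitely often, because its chance of doing so at draw $k+1$ is at least $n/(2k)$. Those returns form an ordinary Pólya sequence with parameter $(N_n(x))$, so their limiting proportions are Dirichlet. Under the true law the same limits are $\mu^*\{x\}/\mu^*(S_n)$. This gives the second assertion.

*Parts (c) and (d).* Let $\alpha$ be $\mathcal F_n$-measurable, with

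$$\sqrt{\alpha_i}-\nu_n(B_i)^{1/2}\to0\quad\text{in probability, for each }i. \tag{14}$$

In (13) take $\lambda=\sum_i\alpha_i\nu_k(\cdot\cap B_i)/\nu_k(B_i)$. Where this is undefined, give the mass $\alpha_i$ to a fictitious new color assigned to $B_i$. The records of the resulting scheme obey (4). By (7), (9) and Doob's inequality, $\max_{n\le k\le\Lambda n}\chi_k\to0$ in probability. Also

$$H^2(\nu_k,\lambda)=\sum_i\big(\nu_k(B_i)^{1/2}-\sqrt{\alpha_i}\big)^2.$$

By (10) and (14), the sum of (13) over $n\le k<\Lambda n$ tends to 0 in probability. Then (12) gives $E\delta_n(\alpha)\to0$, and in particular (c) holds.

For (d) we verify (14). Fix $A\ge3$ and put $j=[n/A]$. Let $U$ count the new colors in $B_i$ among draws $j+1,\dots,n$. Its compensator is $\bar U=\sum_{j\le k<n}\nu_k(B_i)/k$. Put $a=(\nu_j(B_i)\log A)^{1/2}$. By (10) and $\nu_j(B_i)\le j$, we have $\bar U^{1/2}-a\to0$ in probability.

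Stop the count before its compensator exceeds $(1+a)^2$ and apply Chebyshev's inequality given $\mathcal F_j$. For $z\ge1$ we get $|U-\bar U|\le z(1+a)$, and hence $|U^{1/2}-\bar U^{1/2}|\le3z$, except with probability $z^{-2}+o(1)$. Divide by $(\log A)^{1/2}$, take $z=(\log A)^{1/4}$, and use (10) to replace $\nu_j$ by $\nu_n$. Letting $A$ grow slowly with $n$ yields (14).

*Proof of (8).* Consider the signed measures $B\mapsto E[Zb_n(B)]$, for all $n$ and all random variables $|Z|\le1$. By (1) they are bounded at each $B$. Nikodým's theorem [4, IV.9.8] says that a family of finite signed measures which is bounded at each set of a $\sigma$-field is uniformly bounded. Thus $E|b_n(B)|\le C_0$ for all $n$ and $B$.

For any finite partition and any signs, $\sum_i\pm b_n(B_i)=2b_n(B)$, where $B$ is the union of the cells with a plus sign. Choosing the signs at random and using Khintchine's inequality, we obtain

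$$E\Big(\sum_ib_n(B_i)^2\Big)^{1/2}\le2\sqrt2\,C_0.$$

Now refine the partition along a sequence which separates points. Fatou's lemma gives (8).

*Proof of (9).* Let $w_n(x)=1/N_n(x)$ on $S_n$ and $w_n(x)=0$ elsewhere. By (6), for $x\in S_M$,

$$\sum_{n\le M}\frac1nE(w_n(x)\mid\pi_M)\le\sum_n\frac1n\min\Big(np,\frac2{np}\Big)\le5. \tag{15}$$

By (5) and Jensen's inequality, $E\chi_n\le E[\sum_xE(w_n(x)\mid\pi_M)b_M(x)^2]^{1/2}$. Minkowski's inequality and (15) then give

$$\sum_{n\le M}(E\chi_n)^2/n\le5(E\|b_M\|)^2. \tag{16}$$

By (7), $E\chi_n\le2E\chi_k$ for $n\le k\le2n$. So (8) and (16) imply $E\chi_n\to0$.

Next let $F_n=E(\|b_M\|\mid\mathcal F_n)$. By Schwarz's inequality, $b_n(x)^2\le F_nE(b_M(x)^2/\|b_M\|\mid\mathcal F_n)$, with $0/0=0$. Therefore

$$\sum_{n\le M}\frac{\chi_n^2}{n}\le\Big(\max_{n\le M}F_n\Big)\sum_{n\le M}\frac1nE\Big(\sum_x\frac{w_n(x)b_M(x)^2}{\|b_M\|}\Bigm|\mathcal F_n\Big).$$

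The second factor has mean at most $5E\|b_M\|$, by (15). By the inequalities of Doob and Markov, the left side exceeds $z^2$ with probability at most $6E\|b_M\|/z$. Letting $M\to\infty$ and then $z\to\infty$ proves (9).

*Proof of (10).* We use only the discreteness of $\mu^*$ and

$$E\chi_{An}\to0\quad\text{for each positive integer }A. \tag{17}$$

The plan is to show that the present rate of discovery of new colors is nearly the conditional mean of a long future average, and that this average is nearly equal to a past one.

Let the draws occur at the jumps of an independent unit Poisson process $J(t)$, and let $\mathcal H_t$ be the history up to time $t$. Given $\mu^*$, the colors arrive in independent Poisson processes with rates $p_x=\mu^*\{x\}$. Let $T_x$ be the first arrival of $x$. Until the end of this proof, $x$ ranges over the atoms of $\mu^*$ in $B$. Define

$$W_t=\sum_{T_x>t}p_x,\qquad \vartheta_t=tE(W_t\mid\mathcal H_t),\qquad d_t(x)=t\,m_{J(t)}\{x\}-N_{J(t)}(x).$$

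First arrivals in $B$ have intensity $\vartheta_t/t$ relative to $(\mathcal H_t)$. Let $K(s,t)$ be the number of $x$ with $s<T_x\le t$. Let $D(s,t)$ and $Q(s,t)$ be the $\ell^1$ and $\ell^2$ norms of $d_t$ over these $x$.

Suppose that the variables $G_x$ are uniformly bounded and $\mathcal H_t$-measurable, that $G_x=0$ unless $T_x\le t$, and that $G_x$ does not depend on the arrivals of $x$ after $T_x$. Given everything else, those later arrivals have mean number $p_x(t-T_x)$ up to time $t$. Hence

$$E\sum_xd_t(x)G_x=E\sum_x\big(tp_x-N_{J(t)}(x)\big)G_x=E\sum_x(p_xT_x-1)G_x. \tag{18}$$

For $u\le v\le t$ we have

$$vW_v-uW_u=\int_u^vW_z\,dz-\sum_{u<T_x\le v}p_xT_x,$$

and the integral has the same mean as $K(u,v)$ given $\mathcal H_u$. Apply (18) with $G_x$ the indicator of $\{u<T_x\le v\}$ times a bounded $\mathcal H_u$-measurable variable. This yields

$$|E(\vartheta_v\mid\mathcal H_u)-\vartheta_u|\le E(D(u,t)\mid\mathcal H_u). \tag{19}$$

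From now on $s<t$ are fixed positive multiples of $n$. We first show that

$$EQ(s,t)\to0. \tag{20}$$

Write $d_t(x)=b_{J(t)}(x)+(t-J(t))m_{J(t)}\{x\}$, and choose $A$ with $An\ge2t$. On the event $\{J(s)\ge s/2,\ J(t)\le An\}$, the first term contributes at most $EY_{\lceil s/2\rceil,An}$, which tends to 0 by (7) and (17). The complementary event has exponentially small probability, and the norm of the first term never exceeds $2J(t)$. By the inequalities of Schwarz and Jensen, the second term contributes at most $(tE\sum_xp_x^2e^{-sp_x})^{1/2}$. This tends to 0 by dominated convergence, proving (20).

Put $\kappa=1+K(s/e,s)$. We next show that

$$E\frac{D(s,t)}{\sqrt\kappa}\to0,\qquad \limsup E\frac{K(s,t)}{\kappa}\le2\log\frac ts. \tag{21}$$

Given $\mu^*$, the variable $\kappa-1$ is a sum of independent indicators with means

$$q_x=e^{-sp_x/e}-e^{-sp_x}\ge e^{-sp_x}\big(sp_x/2+s^2p_x^2/8\big).$$

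Let $q=\sum_xq_x$ and $V=\sum_{T_x>s}(tp_x+N_{J(t)}(x))$. Given $\mu^*$, the terms of $V$ are independent, and its mean and variance are at most $cq$, where $c$ depends only on $t/s$. Moreover $K(s,t)\le V$ and $D(s,t)\le E(V\mid\mathcal H_t)$. Splitting according as $K(s,t)\le R\kappa$ or not, we get

$$E\big(D(s,t)/\sqrt\kappa\big)\le\sqrt R\,EQ(s,t)+E(V;\,V>R\kappa).$$

Condition the last term on $\mu^*$ and take $R\ge4c$. Its part on $\{\kappa\ge1+q/2\}$ is at most $4\operatorname{Var}(V)/(R(1+q/2))\le8c/R$. The event $\{\kappa<1+q/2\}$ has probability at most $e^{-q/8}$, by Chernoff's bound. So the remaining part is at most

$$(cq+c^2q^2)^{1/2}\min(e^{-q/8},cq/R)^{1/2},$$

which is $O(R^{-1/4})$ uniformly in $q$. Together with (20), this proves the first half of (21).

For the second half, let $\kappa_x$ be $\kappa$ computed without the color $x$. Then

$$E(sW_s/\kappa\mid\mu^*)=\sum_xsp_xe^{-sp_x}E(1/\kappa_x\mid\mu^*)\le2\sum_xq_xE(1/\kappa_x\mid\mu^*)=2P(\kappa>1\mid\mu^*).$$

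Thus $E(\vartheta_s/\kappa)\le2$. By (19), $E(\vartheta_v/\kappa)\le2+o(1)$ uniformly for $s\le v\le t$. Integrating against $dv/v$ completes (21).

We now compare past and future averages, by an integration by parts of the kind used in Stein's method. Fix a $C^2$ function $\psi$ which vanishes outside $(-3,2)$, equals $(z+3)^3/16$ on $[-3,-1]$, increases to 1 on $[-1,0]$, equals 1 on $[0,1]$, and decreases on $[1,2]$. For a large integer $L$ put

$$\Phi(y)=\psi(y/L),\qquad y_x=\log(2T_x/n),\qquad s=ne^{-L}/2,\qquad t=ne^{2L}/2,$$

$$\Theta^-=\sum_{y_x\le0}\Phi'(y_x),\qquad \Theta^+=-\sum_{y_x>0}\Phi'(y_x),\qquad \Delta=\Theta^--\Theta^+,\qquad \sigma^2=1+\Theta^-.$$

Below, $C$ denotes constants depending only on $\psi$.

For $1\le i\le L$, let $\kappa_i-1$ count the $y_x$ in $(-L-i,-L-i+1]$. Since $\psi'\ge3/16$ on $[-2,-1]$, we have $\sigma^2\ge(3/16L)\sum_i\kappa_i$, and hence $\sigma^{-2}\le(16/3L)\sum_i\kappa_i^{-1}$. Since $\psi\le\psi'$ on $[-3,-1]$, we also have $\sum_{y_x\le-L}\Phi(y_x)\le L\sigma^2$. Applying (21) to each $\kappa_i$ gives

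$$E\frac{D(s,t)}{\sigma}\to0,\qquad \limsup E\frac{\sum_x\Phi(y_x)}{\sigma^2}\le CL. \tag{22}$$

Let $g(z)=z(z^2+1/L)^{-1/2}$. Then $|g|\le1$, $|zg'|\le1$, $|g'|\le\sqrt L$ and $zg(z)\ge|z|-L^{-1/2}$. Use (18) with

$$G_x=\Phi(y_x)\,g(\Delta/\sigma)/\sigma.$$

Treating $y_x>-L$ and $y_x\le-L$ separately, we bound the left side of (18) in absolute value by

$$E(D(s,t)/\sigma)+\sqrt L\,EQ(se^{-2L},t),$$

which tends to 0. Given $\mu^*$, the $y_x$ are independent, and the density of $y_x$ has logarithmic derivative $1-p_xT_x$. So the right side of (18) equals $E\sum_x\partial G_x/\partial y_x$. Since $\Delta=\sum_x\Phi'(y_x)$ and $|\Phi''|\le CL^{-2}$,

$$\Big|\sum_x\frac{\partial G_x}{\partial y_x}-\frac\Delta\sigma\,g\Big(\frac\Delta\sigma\Big)\Big|\le\frac{\sqrt L+1}{\sigma^2}\sum_x\Phi(y_x)|\Phi''(y_x)|\le\frac{C}{L^{3/2}\sigma^2}\sum_x\Phi(y_x).$$

With (22), this shows that

$$\limsup E(|\Delta|/\sigma)\le CL^{-1/2}. \tag{23}$$

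Let $n/2\le u\le ne^L/2$. Then $\Theta^-$ and $\sigma$ are $\mathcal H_u$-measurable, while $E(\Theta^+\mid\mathcal H_u)$ is a weighted average of $E(\vartheta_v\mid\mathcal H_u)$ over $ne^L/2\le v\le t$. By (19),

$$\frac{|\vartheta_u-\Theta^-|}{\sigma}\le E\Big(\frac{D(s,t)+|\Delta|}{\sigma}\Bigm|\mathcal H_u\Big).$$

By (22), (23) and Doob's inequality, the left side is at most $L^{-1/4}$ for all these $u$, except with probability $CL^{-1/4}+o(1)$. This implies $|\sqrt{\vartheta_u}-\sqrt{\Theta^-}|\le2L^{-1/8}$, as one sees by treating $\Theta^-\le1$ and $\Theta^->1$ separately.

Finally,

$$\sqrt{\vartheta_u}-\nu_{J(u)}(B)^{1/2}=\big(\sqrt u-\sqrt{J(u)}\big)\,m_{J(u)}(B\setminus S_{J(u)})^{1/2}.$$

The supremum of the first factor, in absolute value, over our range of $u$ is bounded in probability. The second factor tends to 0 almost surely, because $m_k(X\setminus S_k)$ is a nonnegative supermartingale whose mean tends to 0. If $e^L>2\Lambda$, then $J(u)$ takes every value from $n$ to $\Lambda n$ with probability tending to 1. As $L$ is arbitrary, (10) follows, and Theorem 1 is proved. $\square$

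When (1) is strengthened to a bound in total variation, the parameter of the urn has a limit, and the unseen part of $\mu^*$ is asymptotically Ferguson.

**THEOREM 2.** *Suppose that $E\sup_B|m_n(B)-\pi_n(B)|=O(1/n)$. Then there is a random finite measure $\nu$ such that*

(a) *$\nu_n(B)\to\nu(B)$ with probability 1 for each $B$, and $K_n/\log n\to\nu(X)$ with probability 1;*

(b) *for each finite partition, almost surely on $\{\nu(X)>0\}$, the posterior law of $(\mu^*(B_i\mid X\setminus S_n))_{i\le r}$ converges weakly to the Dirichlet law with parameter $(\nu(B_i))_{i\le r}$.*

**PROOF.** Let $\beta_k=b_k(X_k)$ if $X_k$ is a new color, and $\beta_k=0$ otherwise. By the martingale property, $\sum_{k\le M}E|\beta_k|\le E\sum_{x\in S_M}|b_M(x)|$, and this is bounded in $M$. From (2),

$$\nu_{k+1}(B)=(k+1)m_{k+1}(B\setminus S_k)-(1+\beta_{k+1})1_{B\setminus S_k}(X_{k+1}),$$

so that

$$E(\nu_{k+1}(B)\mid\mathcal F_k)=\nu_k(B)-E(\beta_{k+1}1_B(X_{k+1})\mid\mathcal F_k).$$

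Therefore $\nu_k(B)+E(\sum_{j>k}|\beta_j|1_B(X_j)\mid\mathcal F_k)$ is a nonnegative supermartingale. Its second term tends to 0, so $\nu_k(B)$ has a limit $\nu(B)$.

The limits are almost surely additive, and $E\nu(B)$ is dominated by the finite measure $E\nu_1(B)+\sum_jE|\beta_j|1_B(X_j)$. The usual construction of regular conditional distributions then provides a version which is a random measure. The statement about $K_n$ follows from Lévy's lemma.

For (b), note that the probability given $\mathcal F_n$ of $\sup_{k\ge n}|\nu_k(B_i)-\nu_n(B_i)|>\varepsilon$ tends to 0 almost surely [2]. By Theorem 1(b), the same is true under the running urn.

In that urn, keep only the draws outside $S_n$. If $j_i$ of them have so far fallen in $B_i$, then one made at step $k+1$ falls in $B_i$ with probability proportional to $\nu_k(B_i)+j_i$. So on $\{\nu(X)>0\}$, the cells of any fixed number of these draws converge in law to a Pólya sequence with parameter $(\nu(B_i))$. Under the true law these draws are a sample from $\mu^*(\cdot\mid X\setminus S_n)$. All mixed posterior moments therefore converge to those of the Dirichlet law. $\square$

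It remains to see what survives at slower rates, and what cannot be improved in Theorem 1. For $a_n>0$ consider the condition

$$E|m_n(B)-\pi_n(B)|=O(a_n/n)\quad\text{for each Borel set }B. \tag{24}$$

**THEOREM 3.**

(a) *If (24) holds with $a_n=o(\sqrt n)$, then $\mu^*$ is almost surely discrete. This is false for $a_n=\sqrt n$.*

(b) *If (24) holds with $a_n=o(\sqrt{\log n})$, then Theorem 1(c) holds along a set of $n$ of logarithmic density 1. For $a_n=\sqrt{\log n}$, there is a prior on the distributions over $[0,1]$ which satisfies (24) and for which Theorem 1(c) fails along every subsequence, whatever $\alpha$ is used.*

(c) *For any $a_n\to\infty$, there is such a prior satisfying (24) for which Theorem 1(c) fails along some subsequence, whatever $\alpha$ is used.*

(d) *There is a prior of finite weight with $K_n\sim\frac12(\log n/\log\log n)^2$ almost surely, and one for which $K_n/\log n$ almost surely has no limit.*

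Since $K_n/\log n$ converges in every urn (4), the last example shows that $\Lambda$ cannot be taken infinite in Theorem 1(c). It also shows that (1) does not suffice for Theorem 2.

**PROOF.** The proof of (8), applied to $b_n/a_n$, gives $E\|b_n\|=O(a_n)$. Then (11) proves the first half of (a). Independent uniform variables give the second half.

If $a_n=o(\sqrt{\log n})$, then (7) and (16) show that $(E\chi_{An})^2$ has logarithmic mean 0 for each $A$. Hence so does $\sum_A2^{-A}\min(1,(E\chi_{An})^2)$. Thus (17) holds along a set of logarithmic density 1. Together with discreteness, that is all that the proof of Theorem 1(c) used.

For the examples, let $(y_j,U_j)$ be a Poisson process on $(0,\infty)\times[0,1]$ with intensity $h(y)\,dy\,du$, and put

$$Z=\sum_je^{-y_j},\qquad \mu^*=Z^{-1}\sum_je^{-y_j}\delta(U_j),$$

where $\delta(u)$ is the point mass at $u$. In every case $h$ vanishes for $y\le0$, is at least 1 for $y\ge1$, grows at most linearly, and has a locally Lipschitz square root.

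Multiply $\mu^*$ by $e^\varepsilon$ on $B$ and renormalize. For bounded $f=f(X_1,\dots,X_n)$, the derivative of $Ef$ at $\varepsilon=0$ is $-E[fb_n(B)]$. On the other hand, this operation replaces $h(y)$ by $h(y+\varepsilon)$ for $u\in B$. The total variation distance between two Poisson processes is at most the distance $H$ between their intensities, here at most $|\varepsilon|\,\|(\sqrt h)'\|_2$. Consequently

$$E|b_n(B)|\le2\|(\sqrt h)'\|_2. \tag{25}$$

The right side is finite if, for large $y$, either $h(y)=y/(\log y)^2$ or $h(y)=2+\sin\log y$. In both cases the number of atoms of mass at least $1/n$ is almost surely asymptotic to $\int_0^{\log n}h$. Karlin [8] showed that when this number is unbounded and slowly varying, $K_n$ is almost surely asymptotic to it. Evaluating the two integrals proves (d).

Now suppose $h\le3$, and replace $h$ beyond $Y=6\log n$ by the constant $h(Y)$. Under either prior, the atoms with $y_j>Y$ have expected mass $O(e^{-Y/2})$, as one sees by considering whether some $y_j$ lies below $Y/2$. The law of the first $n+1$ draws therefore changes by $O(n^{-2})$ in total variation, and $E|b_n(B)|$ changes by $O(1/n)$. So (25) gives

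$$E|b_n(B)|\le O(1)+2\Big(\int_0^{6\log n}|(\sqrt h)'|^2\Big)^{1/2}. \tag{26}$$

For (b), take $h(y)=2+\sin y$ for large $y$. For (c), use this formula on intervals made of longer and longer runs of whole periods, and take $h=2$ between them. By (26), condition (24) holds in (b), and it holds in (c) if the intervals are sparse enough. Let $n\to\infty$ arbitrarily in the first case. In the second, let $\log n$ stay within 1 of the centers of the intervals.

For $1\le i\le4$, let $A_i$ be the event that no new color appears between draws $ne^{(i-1)\pi}$ and $ne^{i\pi}$. Put

$$\gamma_n=P(A_1A_3)+P(A_2A_4)-2P(A_1A_2).$$

Under (4) the $A_i$ are independent, each with probability $\exp(-\pi\sum_j\alpha_j)+o(1)$, uniformly in $\alpha$. So if $\delta_n(\alpha)\to0$ in probability for some $\Lambda>e^{4\pi}$, then $\gamma_n\to0$.

To compute $\gamma_n$, run the draws on a Poisson clock, which changes the logarithms of the relevant times by $o(1)$ in probability. Atom $j$ first appears at time $Ze^{y_j}E_j$, where the $E_j$ are independent unit exponential variables. The points $y_j+\log E_j$ form a Poisson process. Its intensity at $v=\log n+O(1)$ is

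$$Eh(v-\log E_1)=2+\rho\sin(v+\varphi)+o(1),$$

where $\rho e^{\mathrm i\varphi}=\Gamma(1-\mathrm i)\ne0$. These points are asymptotically independent of $Z$, because $Z$ is nearly determined by the $y_j$ below a large constant. Hence, given $Z$, the $A_i$ are asymptotically independent with probabilities

$$Q_i=\exp\{-2\pi+(-1)^i\,2\rho\cos(\log n-\log Z+\varphi)\}.$$

It follows that $\gamma_n=E(Q_1-Q_2)^2+o(1)$. This expectation is a continuous periodic function of $\log n$, and it is positive because the law of $Z$ has no atoms. So $\gamma_n$ stays away from 0, which proves (b) and (c). $\square$
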